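# False convergence of the DFP algorithm on a convex quartic

Claude

*Autonomous unpublished manuscript*

**Abstract** The DFP method can converge to a nonstationary point of an explicit strictly convex quartic polynomial in two variables. For any strong Wolfe constants with $c_1<1/2$, suitably chosen acceptable steps produce this behaviour from an open set of starting points and matrices, even with line search errors that tend to zero. The same holds for Rosenbrock's function and, for any $C^4$ function of two variables, at every ordinary inflection point of a level curve where the Hessian is nonsingular. If the quartic is made uniformly convex with a small modulus $\mu$, the method can need $\exp(c/\sqrt\mu)$ iterations. Two necessary conditions for convergence to a nonstationary point are also given.

**Keywords:** DFP algorithm, Wolfe line search, convex polynomial, nonstationary limit.

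## 1 DFP algorithm

We consider the method of Davidon [3] and of Fletcher and Powell [4] for the problem

$$\min_{x\in\mathbb R^n} f(x). \tag{1.1}$$

Write $f_k=f(x_k)$ and $g_k=\nabla f(x_k)$. All norms are Euclidean.

**Algorithm 1.1** (*DFP*).

Step 0. Choose $x_1$ and a positive definite matrix $H_1$. Put $k=1$.

Step 1. Stop if $g_k=0$. Otherwise put $d_k=-H_kg_k$.

Step 2. Choose $\alpha_k>0$. Put $s_k=\alpha_kd_k$, $x_{k+1}=x_k+s_k$ and $y_k=g_{k+1}-g_k$.

Step 3. Put

$$H_{k+1}=H_k-\frac{H_ky_ky_k^TH_k}{y_k^TH_ky_k}+\frac{s_ks_k^T}{s_k^Ty_k}, \tag{1.2}$$

increase $k$ by one, and return to Step 1.

We use the notation

$$B_k=H_k^{-1},\qquad \gamma_k=g_k^TH_kg_k,\qquad \sigma_k=\frac{g_{k+1}^Td_k}{g_k^Td_k},\qquad \delta_k=s_k^Ty_k=(1-\sigma_k)\alpha_k\gamma_k . \tag{1.3}$$

The number $\sigma_k$ measures the error of the line search, and it vanishes when the search is exact. For constants $0<c_1\le c_2<1$, the weak Wolfe conditions are

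$$f_{k+1}\le f_k+c_1g_k^Ts_k, \tag{1.4}$$

$$\sigma_k\le c_2. \tag{1.5}$$

They give $\delta_k>0$, so every $H_k$ is positive definite. The strong Wolfe conditions are (1.4) and

$$|\sigma_k|\le c_2 . \tag{1.6}$$

With exact line searches, the DFP method minimizes every convex $C^2$ function with bounded level sets (Powell [7, 8]). Still with exact searches but without convexity, Pu and Yu [12] showed for smooth $f$ that a convergent DFP sequence has a stationary limit, and Powell [11] proved a global convergence theorem in two variables. Under the weak Wolfe conditions, the convex theorem holds for BFGS [9] and for every other member of the convex Broyden family apart from DFP [1].

For DFP with Wolfe steps and uniformly convex $f$, Yuan [14] proved convergence under several additional hypotheses. Two of them are that $\|g_k\|$ is eventually nonincreasing and that $\sum\|s_k\|<\infty$. Liu, Wang, Wen, Yuan and Zhang [6] recently showed that some additional hypothesis is needed. They add infinitely many local corrections to a quadratic, and obtain a uniformly convex function with Hölder continuous Hessian on which the iterates accumulate on a circle. They also prove that, for uniformly convex functions of two variables, a locally Lipschitz Hessian restores convergence. This leaves open whether DFP can fail on a smooth convex function. The polynomial in Dai's example [2] for quasi-Newton methods is nonconvex and unbounded below, and its iterates do not converge.

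We show that no amount of smoothness extends the convex theorem to DFP. The method can fail on

$$P(\xi,\zeta)=\zeta+(1+\xi)\zeta^2+(\xi^2+\zeta^2)^2 , \tag{1.7}$$

which is strictly convex and has bounded level sets. For $c_1<1/2$ and any $c_2$, suitable starting data and strong Wolfe steps give the following behaviour.

* The iterates for $P$ converge to the origin, where the gradient is $(0,1)^T$, although $\sigma_k\to0$ (Theorem 2.3).
* For $P+\frac\mu2\|x\|^2$ with small $\mu>0$, where [6] guarantees convergence, a fixed accuracy is not reached within $\exp(c/\sqrt\mu)$ iterations (Theorem 2.4).
* For any $C^4$ function of two variables, the iterates converge to any prescribed ordinary inflection point of a level curve at which the Hessian is nonsingular (Theorem 2.5). Rosenbrock's function has such points.

In these results the function is given in advance, and only the starting data and the step lengths are at our disposal.

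Our basic tool is a scalar recurrence for $n=2$. If $g_k$ and $g_{k+1}$ are linearly independent, define $v_k$ by $g_k^Tv_k=g_{k+1}^Tv_k=1$, so that $y_k^Tv_k=0$. Put

$$r_k=-\frac{g_{k+1}^Ts_k}{\delta_k}=\frac{\sigma_k}{1-\sigma_k}.$$

We consider matrices of the form

$$H_k=\frac{s_{k-1}s_{k-1}^T}{\delta_{k-1}}+\frac{v_{k-1}v_{k-1}^T}{W_k},\qquad \delta_{k-1}>0,\quad W_k>0. \tag{1.8}$$

The number $1/W_k$ is the sum of the first two terms on the right of Yuan's identity [14, (2.14)]. It is also the quantity $Q_k$ of [6], where its role in two variables was identified.

**Lemma 1.1.** *Let $n=2$. If $g_k,g_{k+1}$ are independent and $\delta_k>0$, then $H_{k+1}$ has the form (1.8). If $H_k$ has the form (1.8), then*

$$d_k=r_{k-1}s_{k-1}-v_{k-1}/W_k,\qquad \gamma_k=r_{k-1}^2\delta_{k-1}+1/W_k . \tag{1.9}$$

*If both hypotheses hold, then*

$$W_{k+1}=(1+r_{k-1}b_k)^2W_k+b_k^2/\delta_{k-1},\qquad b_k=y_{k-1}^Tv_k. \tag{1.10}$$

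*Proof.* The vectors $H_ky_k$ and $v_k$ form a $B_k$-orthogonal basis. Hence the first two terms on the right of (1.2) add up to $v_kv_k^T/(v_k^TB_kv_k)$. This proves the first claim, with $W_{k+1}=v_k^TB_kv_k$. Multiplying (1.8) by $g_k$ gives (1.9).

Scalar products with $y_{k-1}$ and $g_k$ show that

$$v_k=(1+r_{k-1}b_k)v_{k-1}+(b_k/\delta_{k-1})s_{k-1}.$$

By (1.8), $v_{k-1}$ and $s_{k-1}$ are $B_k$-orthogonal, with squared $B_k$-norms $W_k$ and $\delta_{k-1}$. This gives (1.10). ∎

We also need some functions that describe the level curves in the plane. At a point where $g=\nabla f\ne0$, let $G=\nabla^2f$ and

$$p=\frac{(\partial_2f,\,-\partial_1f)^T}{\|g\|},\qquad \nu=\frac g{\|g\|^2},\qquad \kappa=p^TGp .$$

Thus $p$ is a unit tangent of the level curve, and $\kappa/\|g\|$ is its curvature. Where $\kappa>0$, put

$$q=\frac p{\sqrt\kappa},\qquad V=\nu-\frac{p^TG\nu}{\kappa}\,p,\qquad \Lambda=V^TGV,\qquad \Gamma=D^3f[q,q,V].$$

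Then $q^TGq=1$, $g^TV=1$ and $GV=\Lambda g$. Explicitly,

$$\Lambda=\nu^TG\nu-\frac{(p^TG\nu)^2}{\kappa},\qquad 
\Gamma=\frac{D^3f[p,p,\nu]}{\kappa}-\frac{(p^TG\nu)\,D^3f[p,p,p]}{\kappa^2}. \tag{1.11}$$

If $q$ and $V$ are evaluated at $x_k$, and $q^Ty_j\ne0$ for $j=k-1$ or $j=k$, then $g_j,g_{j+1}$ are independent and

$$v_j=V-\frac{V^Ty_j}{q^Ty_j}\,q. \tag{1.12}$$

## 2 Convergence analyses

We begin with two restrictions on a nonstationary limit. The first removes convexity from Theorem 2.3 of [14]. Both use the fact that (1.5) implies

$$1-c_2\le 1-\sigma_k=\frac{y_k^Td_k}{\gamma_k}\le\|y_k\|\,\frac{\|d_k\|}{\gamma_k}. \tag{2.1}$$

In particular, $\|d_k\|/\gamma_k\to\infty$ along every convergent infinite sequence of iterates.

**Theorem 2.1.** *Let $\nabla f$ be locally Lipschitz on $\mathbb R^n$. If an infinite DFP sequence satisfies (1.5) and $\sum\|s_k\|<\infty$, then its limit is stationary.*

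*Proof.* Otherwise $\|g_k\|\ge m>0$ for all $k$. Let $S_k=\operatorname{tr}B_k+\operatorname{tr}H_k$. The inequalities $\|g_k\|^2\le\gamma_k\operatorname{tr}B_k$ and $\|d_k\|^2\le\gamma_k\operatorname{tr}H_k$ give

$$\frac1{\gamma_k}\le\frac{S_k}{m^2},\qquad \frac{\|d_k\|}{\gamma_k}\le\frac{S_k}m,\qquad \frac{\|s_k\|^2}{\delta_k}\le\frac{\|s_k\|S_k}{(1-c_2)m}.$$

The inverse of (1.2) is

$$B_{k+1}=(I-y_ks_k^T/\delta_k)B_k(I-s_ky_k^T/\delta_k)+y_ky_k^T/\delta_k .$$

Taking traces in both updates and using $B_ks_k=-\alpha_kg_k$, we obtain

$$S_{k+1}\le S_k+\frac{2g_k^Ty_k}{(1-\sigma_k)\gamma_k}+\frac{\|y_k\|^2}{(1-\sigma_k)^2\gamma_k}+\frac{\|y_k\|^2+\|s_k\|^2}{\delta_k}.$$

Since $g_k$ and $s_k$ are bounded and $y_k=O(\|s_k\|)$, we have $S_{k+1}\le(1+C\|s_k\|)S_k$ for some constant $C$. Thus $S_k$ is bounded, and so is $\|d_k\|/\gamma_k$. This contradicts (2.1). ∎

The second restriction is a local form, without convexity, of the argument for Theorem 2 of [6].

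**Theorem 2.2.** *Let $f\in C^3(\mathbb R^2)$. If a DFP sequence satisfying (1.4) and (1.5) converges to a nonstationary point $x^*$, then $\kappa(x^*)=0$.*

*Proof.* We have $(1-c_2)|g_k^Ts_k|\le\delta_k=O(\|s_k\|^2)$, so

$$s_k=\pm\|s_k\|p(x_k)+O(\|s_k\|^2).$$

Hence $\delta_k/\|s_k\|^2\to\kappa(x^*)$, and $\kappa(x^*)\ge0$. Suppose that $\kappa(x^*)>0$. Then

$$0\ge f_{k+1}-f_k=g_k^Ts_k+(\tfrac12\kappa(x^*)+o(1))\|s_k\|^2 .$$

The series $\sum|g_k^Ts_k|$ converges by (1.4), so $\sum\|s_k\|^2<\infty$.

For large $k$, the number $|q(x_k)^Ty_k|$ is at least a positive constant times $\|s_k\|$, while $V(x_k)^Ty_k=O(\|s_k\|^2)$. Therefore (1.12) gives $v_k=V(x_k)+O(\|s_k\|)$. Since $V$ is Lipschitz near $x^*$,

$$b_k=y_{k-1}^T(v_k-v_{k-1})=O\big(\|s_{k-1}\|(\|s_{k-1}\|+\|s_k\|)\big).$$

The numbers $r_k$ are bounded by (1.5). Thus (1.10) yields

$$1+W_{k+1}\le(1+W_k)(1+C\|s_{k-1}\|^2+C\|s_k\|^2),$$

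and $W_k$ is bounded. By (1.9), $\|d_k\|/\gamma_k\le W_k|r_{k-1}|\|s_{k-1}\|+\|v_{k-1}\|$ is bounded too, contrary to (2.1). ∎

A counterexample in the plane with convergent iterates must therefore approach a point of zero curvature along a path of infinite length. To construct one, we need the leading term of (1.10), with an error bound that remains useful as $\kappa\to0$.

From now on $n=2$ and $c_1<1/2$. Let $\Omega$ be a closed disc, let $f\in C^4(\Omega)$, and let $M\ge1$ satisfy

$$\|\nabla f\|\ge1/M,\qquad \|D^jf\|\le M\quad(j=1,\dots,4)\qquad\text{on }\Omega. \tag{2.2}$$

Given $\eta\in(0,1/2]$, we write $X=O_*(Y)$ if $\|X\|\le\eta^{-N}Y$ for an exponent $N$ that depends only on $M$. Where $\kappa\ge\eta$, the functions $q,V,\Lambda,\Gamma$ and their first derivatives are $O_*(1)$.

When $H_k$ has the form (1.8), we define

$$\varepsilon_k=W_k^{-1/2},\qquad \ell_{k-1}=\operatorname{sgn}\big(p(x_k)^Ts_{k-1}\big)\sqrt{W_k\delta_{k-1}},\qquad \omega_k=r_{k-1}\ell_{k-1}.$$

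The numbers $\ell_{k-1}$ and $\omega_k$ will be the scaled signed lengths of $s_{k-1}$ and $d_k$. They satisfy the exact relations

$$\delta_{k-1}=\varepsilon_k^2\ell_{k-1}^2,\qquad g_k^Ts_{k-1}=-\varepsilon_k^2\omega_k\ell_{k-1},\qquad \gamma_k=\varepsilon_k^2(1+\omega_k^2). \tag{2.3}$$

**Lemma 2.1.** *There is $N_0=N_0(M)$ with the following property. Suppose that $x_k\in\Omega$, that $H_k$ has the form (1.8), and that, with $\varepsilon=\varepsilon_k$,*

$$\operatorname{dist}(x_k,\partial\Omega)\ge\eta,\quad \kappa(x_k)\ge\eta,\quad |\omega_k|,|\ell_{k-1}|\in[\eta,1/\eta],\quad \|s_{k-1}\|\le\varepsilon^{2/3},\quad \varepsilon\le\eta^{N_0}.$$

*Then for every $\sigma\in[-1/2,1/2]$ there is $\alpha_k>0$ such that $\sigma_k=\sigma$, the matrix $H_{k+1}$ has the form (1.8), and*

$$\omega_{k+1}=\sigma(\omega_k+\omega_k^{-1})+O_*(\varepsilon),\qquad \ell_k=\omega_k^{-1}+\omega_k-\omega_{k+1}+O_*(\varepsilon), \tag{2.4}$$

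$$s_k=\varepsilon\ell_kq+O_*(\varepsilon^2), \tag{2.5}$$

$$f_k-f_{k+1}=\Big(\frac{1+\sigma}2+O_*(\varepsilon)\Big)|g_k^Ts_k|=\frac{1-\sigma^2}2(\omega_k+\omega_k^{-1})^2\varepsilon^2+O_*(\varepsilon^3), \tag{2.6}$$

$$W_{k+1}-W_k=2\Lambda-\Gamma\omega_k(\ell_{k-1}+\ell_k)+O_*(\varepsilon). \tag{2.7}$$

*Here $q,\Lambda,\Gamma$ are evaluated at $x_k$. The unit step would give $\sigma_k=(1+\omega_k^2)^{-1}+O_*(\varepsilon)$.*

*Proof.* Write $\omega=\omega_k$ and $\ell=\ell_{k-1}$. All expansions are made at $x_k$. We take $N_0$ large compared with the finitely many exponents $N$ that occur below. In particular, all points used lie in $\Omega$.

*The previous step.* By (2.3), $s_{k-1}=hp-\varepsilon^2\omega\ell\nu$, where $h$ has the sign of $\ell$ and $|h|\le\varepsilon^{2/3}$. Taylor's formula for $\delta_{k-1}$ gives

$$\varepsilon^2\ell^2=\kappa h^2+O_*(\varepsilon^2|h|+\varepsilon^4+|h|^3).$$

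The term $O_*(|h|^3)$ is at most $\kappa h^2/2$ in absolute value, so $h=O_*(\varepsilon)$. Substituting this bound gives $\sqrt\kappa\,h=\varepsilon\ell+O_*(\varepsilon^2)$. Thus $s_{k-1}=\varepsilon\ell q+O_*(\varepsilon^2)$.

Next we use

$$y_{k-1}=Gs_{k-1}-\tfrac12D^3f[s_{k-1},s_{k-1},\cdot]+O_*(\varepsilon^3).$$

Together with $GV=\Lambda g_k$ and (2.3), this gives

$$q^Ty_{k-1}=\varepsilon\ell+O_*(\varepsilon^2),\qquad V^Ty_{k-1}=-\varepsilon^2\ell\,(\Lambda\omega+\tfrac12\Gamma\ell)+O_*(\varepsilon^3). \tag{2.8}$$

Hence $v_{k-1}=O_*(1)$ by (1.12), and $d_k=\varepsilon\omega q+O_*(\varepsilon^2)$ by (1.9).

*The line search.* Let $\psi(\alpha)=f(x_k+\alpha d_k)$. For $0\le\alpha\le2(1+\omega^{-2})$ we have

$$\psi'(0)=-\varepsilon^2(1+\omega^2),\qquad \psi''(\alpha)=\varepsilon^2\omega^2+O_*(\varepsilon^3)>0.$$

This proves the claim about the unit step. It also shows that $\psi'(\alpha)=\sigma\psi'(0)$ has exactly one root in this interval, namely

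$$\alpha_k=(1-\sigma)(1+\omega^{-2})+O_*(\varepsilon).$$

Integration gives $f_k-f_{k+1}=\frac12(1+\sigma)\alpha_k\gamma_k+O_*(\varepsilon^3)$, which proves (2.6).

*The update.* Put $\lambda=(1-\sigma)(\omega+\omega^{-1})$, so that $|\lambda|\ge1$. Then

$$s_k=\varepsilon\lambda q+O_*(\varepsilon^2),\qquad g_k^Ts_k=-\varepsilon^2\lambda(\omega+\omega^{-1})+O_*(\varepsilon^3),\qquad \delta_k=\varepsilon^2\lambda^2+O_*(\varepsilon^3).$$

From $y_k=Gs_k+\frac12D^3f[s_k,s_k,\cdot]+O_*(\varepsilon^3)$ we get

$$q^Ty_k=\varepsilon\lambda+O_*(\varepsilon^2),\qquad V^Ty_k=\varepsilon^2\lambda\big(\tfrac12\Gamma\lambda-\Lambda(\omega+\omega^{-1})\big)+O_*(\varepsilon^3). \tag{2.9}$$

In particular $q^Ty_k\neq0$, so Lemma 1.1 applies. By (1.12), (2.8) and (2.9),

$$b_k=V^Ty_{k-1}-\frac{q^Ty_{k-1}}{q^Ty_k}V^Ty_k=\varepsilon^2\ell\Big(\frac\Lambda\omega-\frac\Gamma2(\ell+\lambda)\Big)+O_*(\varepsilon^3).$$

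Since $r_{k-1}=\omega/\ell$, relation (1.10) becomes

$$W_{k+1}-W_k=\frac{2\omega b_k}{\ell\varepsilon^2}+O_*(\varepsilon^2)=2\Lambda-\Gamma\omega(\ell+\lambda)+O_*(\varepsilon).$$

Consequently $\varepsilon^2W_{k+1}=1+O_*(\varepsilon^2)$, and so $\ell_k=\lambda+O_*(\varepsilon)$. With $\omega_{k+1}=\sigma\ell_k/(1-\sigma)$, this proves (2.4), (2.5) and (2.7). ∎

The lemma suggests the construction. If $W_k$ grows by about $|\Gamma|$ while $f$ falls by about $1/W_k$, then $\log W_k$ grows like $\int|\Gamma|\,|df|$. By (1.11), this integral can diverge at a point where $\kappa=0$. We will use cycles of two steps, as does the example of [6]. Here the error of the first line search makes $W_k$ grow, and the error of the second keeps the iterates near a fixed ray.

**Assumption 2.1.**

(i) *The bounds (2.2) hold on a disc $\Omega$ with centre $x^*$ and radius at least $2/M$, and $f(x^*)=0$. There is a unit vector $e$ with $e^T\nabla f\ge1/M$ on $\Omega$.*

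(ii) *There are numbers $0<t_0\le M^{-2}$ and $0\le t_*\le t_0/8$ with the following property. If $\bar x(t)$ is the point of $\Omega$ on the ray $x^*+\mathbb R_+e$ where $f=t$, then*

$$\kappa\ge\frac{t^2}M,\qquad |\Gamma|\ge\frac1{Mt^2},\qquad |\Lambda|\le\frac{|\Gamma|}{16}\qquad\text{at }\bar x(t),\quad t_*<t\le t_0. \tag{2.10}$$

For the next two lemmas, translate and rotate the plane so that $x^*=0$ and $e=(0,1)^T$. Let $u_k$ be the first coordinate of $x_k$. Part (i) implies that $\|\bar x(t)\|\le Mt\le1/M$ and that the first coordinate of $q$ is at least $M^{-3}$. It also gives

$$\|x_k-\bar x(f_k)\|\le(1+M^2)|u_k|\qquad\text{if }x_k\in\Omega,\ 0\le f_k\le t_0. \tag{2.11}$$

We call a step *admissible* if it satisfies (1.4) and (1.6) strictly, and the unit step from the same point would violate (1.5). A sequence of admissible steps thus obeys the usual rule that $\alpha_k=1$ is taken whenever it is acceptable.

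Fix $\theta\in\{0,1/2\}$ and $a_0\in(0,1/100]$ with $30a_0^2<\min\{c_2,\,1-c_2,\,1/2-c_1\}$. For a large constant $K\ge a_0^{-2}$, define

$$a(t)=a_0t^{\theta/2},\qquad \Phi(t)=K\exp(\beta t^{\theta-1}),\qquad \beta=\frac{a_0^2}{4M}.$$

We say that iteration $k$ is *good* if $x_k$ is in the interior of $\Omega$, $H_k$ has the form (1.8), and

$$0<f_k<t_0,\qquad W_k>\Phi(f_k), \tag{2.12}$$

$$0.9<\frac{|\omega_k|}{a(f_k)}<1.1,\qquad \frac18<|\omega_k\ell_{k-1}|<\frac12,\qquad \|s_{k-1}\|<\varepsilon_k^{2/3}, \tag{2.13}$$

$$-\varepsilon_k^{2/3}<u_k\operatorname{sgn}\omega_k<\tfrac12\varepsilon_k^{2/3}. \tag{2.14}$$

**Lemma 2.2.** *Let Assumption 2.1 hold, and let $K$ be sufficiently large in terms of $M$, $a_0$ and $\theta$. Suppose that iteration $k$ is good and $t=f_k>t_*$. Put $a=a(t)$ and $\eta=a_0t^2/(2M)$. Then there are two admissible steps after which iteration $k+2$ is good, and*

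$$|\sigma_k|,\,|\sigma_{k+1}|<5a^2,\qquad W_{k+2}-W_k=O_*(1), \tag{2.15}$$

$$\frac1{3a^2W_k}\le f_k-f_{k+2}\le\min\Big\{\frac1{a^2W_k},\,\frac t{10}\Big\}. \tag{2.16}$$

*Proof.* Put $\varepsilon=\varepsilon_k$, so that $\varepsilon^2<1/\Phi(t)$. For any fixed $N$ and $j>0$,

$$\sup_{0<t\le1}\eta^{-N}\Phi(t)^{-j/2}\to0\qquad\text{as }K\to\infty .$$

Hence each quantity $O_*(\varepsilon^j)$ with $j>0$ can be made smaller than any prescribed power of $\eta$, uniformly in $t$. We call such quantities negligible. Only finitely many of them occur in the proof, so one value of $K$ suffices.

Let $\bar\Gamma$ and $\bar\Lambda$ be the values of $\Gamma$ and $\Lambda$ at $\bar x(t)$. By (2.11) and (2.14), $x_k=\bar x(t)+O_*(\varepsilon^{2/3})$. Therefore $\kappa(x_k)\ge\eta$, the distance from $x_k$ to $\partial\Omega$ is at least $\eta$, and $\Gamma(x_k)-\bar\Gamma$ and $\Lambda(x_k)-\bar\Lambda$ are negligible. With (2.13), this verifies the hypotheses of Lemma 2.1.

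*Choice of the steps.* Take

$$\sigma_k=-4\operatorname{sgn}(\bar\Gamma)\frac{\omega_k^2}{1+\omega_k^2}.$$

By (2.4),

$$\omega_{k+1}=-4\operatorname{sgn}(\bar\Gamma)\,\omega_k+O_*(\varepsilon). \tag{2.17}$$

Thus $3.5a<|\omega_{k+1}|<4.5a$ and $1<|\ell_k|<2/a$. Also $s_k=O_*(\varepsilon)$ and $\varepsilon_{k+1}=\varepsilon+O_*(\varepsilon^3)$. The statements just made about $x_k$ therefore hold for $x_{k+1}$, and Lemma 2.1 applies again.

Choose $\chi\in\{-1,1\}$ with $\chi u_k\le0$, and take

$$\sigma_{k+1}=\frac{\chi a\,\omega_{k+1}}{1+\omega_{k+1}^2},\qquad\text{so that}\qquad \omega_{k+2}=\chi a+O_*(\varepsilon). \tag{2.18}$$

These choices and (2.7) give (2.15). In both steps the decrease of $f$, divided by $|g^Ts|$, exceeds $1/2-4a^2>c_1$. In both, the unit step would give $\sigma>1-26a^2>c_2$. So the steps are admissible.

By (2.6), $f_k-f_{k+2}$ lies between $0.4\,\varepsilon^2/a^2$ and $0.7\,\varepsilon^2/a^2$. This decrease is negligible. Hence (2.16) holds, and $a(f_{k+2})/a-1$ is negligible.

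*Condition (2.12).* By (2.4),

$$|\ell_j-\omega_j^{-1}|\le6a,\qquad j=k,\ k+1. \tag{2.19}$$

Adding (2.7) for the two steps, we obtain

$$W_{k+2}-W_k=4\bar\Lambda-\bar\Gamma\big(\omega_k\ell_{k-1}+\omega_k\ell_k+\omega_{k+1}\ell_k+\omega_{k+1}\ell_{k+1}\big)+O_*(\varepsilon^{2/3}).$$

The first product in the bracket has absolute value below $1/2$. By (2.17) and (2.19), the other three are $1$, $-4\operatorname{sgn}\bar\Gamma$ and $1$, with total error at most $0.01$. In view of (2.10),

$$W_{k+2}-W_k\ge\Big(4-2-\frac12-\frac14-0.01\Big)|\bar\Gamma|+O_*(\varepsilon^{2/3})\ge\frac1{Mt^2}.$$

Hence $\log(W_{k+2}/W_k)\ge\varepsilon^2/(2Mt^2)$. On the other hand, (2.16) gives

$$\log\frac{\Phi(f_{k+2})}{\Phi(t)}\le2\beta t^{\theta-2}\,\frac{\varepsilon^2}{a_0^2t^\theta}=\frac{\varepsilon^2}{2Mt^2}.$$

So (2.12) holds at iteration $k+2$.

*Condition (2.13).* The bound on $\omega_{k+2}$ follows from (2.18). By (2.17)–(2.19), $|\omega_{k+2}\ell_{k+1}|$ is within $0.01$ of $a/(4|\omega_k|)$, which lies between $1/4.4$ and $1/3.6$. Finally, $s_{k+1}=O_*(\varepsilon)$, whereas

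$$\varepsilon_{k+2}^{2/3}=\varepsilon^{2/3}+O_*(\varepsilon^{8/3}). \tag{2.20}$$

This proves (2.13). The bound on $s_{k+1}$ also keeps $x_{k+2}$ in the interior of $\Omega$.

*Condition (2.14).* By (2.5),

$$x_{k+2}-x_k=\varepsilon(\ell_k+\ell_{k+1})\,q(x_k)+O_*(\varepsilon^2).$$

By (2.17) and (2.19), $\omega_k(\ell_k+\ell_{k+1})\ge1/2$. Thus $u_{k+2}-u_k$ has the sign of $\omega_k$. It is $O_*(\varepsilon)$, and its absolute value is at least $\varepsilon M^{-3}$.

Since $\operatorname{sgn}\omega_{k+2}=\chi$ and $\chi u_k\le0$, the upper bound in (2.14) follows at once. It remains to show that $|u_{k+2}|<\varepsilon_{k+2}^{2/3}$. This is clear if $|u_k|<\frac12\varepsilon^{2/3}$. Otherwise (2.14) at iteration $k$ shows that $u_k$ and $\omega_k$ have opposite signs. Then $|u_{k+2}|\le|u_k|-\varepsilon M^{-3}$, and (2.20) finishes the proof. ∎

**Lemma 2.3.** *Let Assumption 2.1 hold with $t_*=0$, and let $K$ be as in Lemma 2.2.*

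(i) *There are $x_1,H_1,\alpha_1,\alpha_2$ such that the first two steps are admissible, iteration 3 is good, and $f_3>3t_0/8$. These properties persist under small changes of $x_1$ and $H_1$, and under $C^1$-small changes of $f$.*

(ii) *From every pair $(x_1,H_1)$ in a nonempty open set, there is a DFP sequence with admissible steps that converges to $x^*$. If $\theta=1/2$, it also satisfies $\sigma_k\to0$.*

*Proof.* (i) Take $x_1=\bar x(t_0/2)$ and $a=a(t_0/2)$. For small $\varepsilon>0$, introduce an auxiliary point $x_0=x_1-s_0$, where

$$s_0=\frac{\varepsilon}{4a}\,q(x_1)-\frac{\varepsilon^2}4\,\nu(x_1).$$

With $y_0=g_1-g_0$, we have $q(x_1)^Ty_0\ne0$ and

$$g_1^Ts_0=-\frac{\varepsilon^2}4,\qquad \delta_0=s_0^Ty_0=\frac{\varepsilon^2}{16a^2}+O(\varepsilon^3).$$

Put $r_0=-g_1^Ts_0/\delta_0$, and define $H_1$ by (1.8) with $W_1=\varepsilon^{-2}$. Then $u_1=0$ and $\omega_1\ell_0=1/4$, and $\omega_1\to a$ as $\varepsilon\to0$. So iteration 1 is good when $\varepsilon$ is small.

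The preceding lemmas use only the form of $H_1$, and they do not require $s_0$ to be a DFP step. Lemma 2.2 therefore supplies $\alpha_1$ and $\alpha_2$, with $f_3\ge0.45\,t_0$.

Now keep these step lengths and perturb the data. The gradients $g_2$ and $g_3$ remain independent, so $H_3$ has the form (1.8) by Lemma 1.1. All other requirements are strict inequalities between quantities that depend continuously on the data. This proves (i).

(ii) Starting from iteration 3, apply Lemma 2.2 repeatedly. All later odd iterations are good, and $f_k$ decreases to a limit $t_\infty\ge0$.

If $t_\infty>0$, then $\eta$ is bounded away from zero, and (2.15) gives $W_k=O(k)$ for odd $k$. The lower bounds in (2.16) then have an infinite sum, which is impossible. Hence $f_k\to0$.

By (2.12), $\varepsilon_k\to0$ along the odd indices. Now (2.11), (2.14) and the bound on $s_{k-1}$ in (2.13) show that the whole sequence tends to $x^*$. If $\theta=1/2$, then $\sigma_k\to0$ by (2.15). ∎

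We can now prove the main result.

**Theorem 2.3.** *The quartic $P$ in (1.7) is strictly convex and has bounded level sets, and its Hessian is positive definite except at the origin. Let $0<c_1<1/2$ and $c_1\le c_2<1$. There is a nonempty open set of pairs $(x_1,H_1)$, from each of which some DFP sequence for $P$ has the following properties.*

(i) *Every step satisfies the strong Wolfe conditions, and the unit step is never acceptable.*

(ii) $\sigma_k\to0$.

(iii) $x_k\to0$ *and* $g_k\to(0,1)^T$.

*Proof.* The leading term $(\xi^2+\zeta^2)^2$ makes the level sets bounded. The Hessian is

$$\nabla^2P=\begin{pmatrix}12\xi^2+4\zeta^2&2\zeta+8\xi\zeta\\ 2\zeta+8\xi\zeta&2+2\xi+4\xi^2+12\zeta^2\end{pmatrix},$$

and

$$\det\nabla^2P=24\xi^2(1+\xi+2\xi^2)+4\zeta^2(1-6\xi+24\xi^2)+48\zeta^4 .$$

Both quadratics in parentheses have negative discriminant. So $\nabla^2P$ is positive definite away from the origin, and $P$ is strictly convex.

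For later use, we verify Assumption 2.1 for the whole family

$$P_\mu(x)=P(x)+\tfrac12\mu\|x\|^2,\qquad 0\le\mu\le1,$$

with $x^*=0$, $e=(1,1)^T/\sqrt2$ and $t_*=\sqrt\mu$. Since $\nabla P_\mu(0)=(0,1)^T$, part (i) holds on a small disc for all large $M$, uniformly in $\mu$.

Consider the point $(\rho,\rho)^T$ with small $\rho>0$. There $t=P_\mu=\rho+O(\rho^2)$, so $t>\sqrt\mu$ implies $\mu\le2\rho^2$. In this range the following estimates are uniform in $\mu$. The first component of the gradient is $\rho^2+8\rho^3+\mu\rho=O(\rho^2)$, and the second is $1+O(\rho)$. Hence

$$p=(1,0)^T+O(\rho^2),\qquad \nu=(0,1)^T+O(\rho),$$

$$\kappa=16\rho^2+\mu+O(\rho^3),\qquad p^TG\nu=2\rho+O(\rho^2),$$

$$D^3P_\mu[p,p,p]=24\rho+O(\rho^2),\qquad D^3P_\mu[p,p,\nu]=O(\rho).$$

For small $\rho$ we have $15\rho^2\le\kappa\le19\rho^2$, and (1.11) gives

$$\Gamma=-\frac{48\rho^2}{\kappa^2}+O(\rho^{-1})\le-\frac1{8\rho^2},\qquad \Lambda=O(1).$$

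Thus there are fixed $\Omega$, $M$ and $t_0$ for which Assumption 2.1 holds whenever $0\le\mu\le(t_0/8)^2$. The theorem follows from Lemma 2.3 with $\mu=0$ and $\theta=1/2$. ∎

For $\mu>0$, every DFP sequence for $P_\mu$ with Wolfe steps and $c_1<c_2$ reaches or converges to the minimizer [6, Theorem 2]. The next result shows how long this can take.

**Theorem 2.4.** *Let $0<c_1<1/2$ and $c_1\le c_2<1$. There are $c>0$, $\mu_0>0$ and a pair $(x_1,H_1)$, depending only on $c_1$ and $c_2$, with the following property. For every $\mu\in(0,\mu_0]$, some DFP run for $P_\mu$ from $(x_1,H_1)$ with admissible steps satisfies*

$$P_\mu(x_k)-\min P_\mu>\frac15\qquad\text{for all }k\le\exp(c/\sqrt\mu).$$

*Proof.* Take $\theta=0$ and the constants from the preceding proof. Apply Lemma 2.3(i) to $P$. For all small $\mu$, the same $x_1,H_1,\alpha_1,\alpha_2$ make iteration 3 good for $f=P_\mu$, with $f_3>3t_0/8\ge3\sqrt\mu$. We continue by Lemma 2.2 for as long as $f_k>\sqrt\mu$ at the odd indices.

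By (2.16), the first odd index with $f_k\le3\sqrt\mu$, if there is one, has $f_k>2\sqrt\mu$. From that index on, each pair of steps reduces $f$ by at most

$$\frac1{a_0^2\,\Phi(3\sqrt\mu)}\le\exp\Big(-\frac{\beta}{3\sqrt\mu}\Big).$$

Hence $f_k>\sqrt\mu$ for all $k\le\sqrt\mu\,\exp(\beta/(3\sqrt\mu))$. For $\mu\le1/10$,

$$\min P_\mu\le P_\mu(0,-\tfrac13)=-\frac{17}{81}+\frac\mu{18}<-\frac15 .$$

The theorem follows with $c=\beta/4$ and a sufficiently small $\mu_0$. ∎

On the initial level set, the eigenvalues of $\nabla^2P_\mu$ lie between $\mu$ and a constant, and the third derivatives do not depend on $\mu$. Theorem 2.4 therefore excludes any iteration bound for DFP with general Wolfe steps that is polynomial in the condition number. Such bounds do hold for BFGS [5].

Finally we drop convexity, and obtain a partial converse of Theorem 2.2. We call a nonstationary point an *ordinary inflection point* if $\kappa=0$ and $D^3f[p,p,p]\ne0$ there. As the next proof shows, this means that the curvature of the level curve has a simple zero at the point.

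**Theorem 2.5.** *Let $f\in C^4(\mathbb R^2)$, $0<c_1<1/2$ and $c_1\le c_2<1$. Let $x^*$ be an ordinary inflection point with $\det\nabla^2f(x^*)\ne0$. Then from every pair $(x_1,H_1)$ in a nonempty open set there is a DFP sequence with admissible steps such that $\sigma_k\to0$ and $x_k\to x^*$.*

*Proof.* We may assume that $f(x^*)=0$. The derivative of the field $p$ in the direction $p$ is $-\kappa\nu$, which vanishes at $x^*$. Hence, at $x^*$,

$$p^T\nabla\kappa=D^3f[p,p,p]\ne0,\qquad p^T\nabla f=0.$$

So $\nabla\kappa(x^*)$ and $\nabla f(x^*)$ are independent, and some unit vector $e$ has a positive scalar product with both. Along the ray in this direction, $\kappa(\bar x(t))/t$ has a positive limit as $t\to0$.

At $x^*$ we have $p^TGp=0$ and $\det G\neq0$, so $p^TG\nu\ne0$. By (1.11), $t^2\Gamma(\bar x(t))$ has a nonzero limit, while $\Lambda(\bar x(t))=O(1/t)$. Thus Assumption 2.1 holds with $t_*=0$, and Lemma 2.3 applies. ∎

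**Corollary 2.1.** *The conclusion of Theorem 2.5 holds in the following cases.*

(i) *$f$ is Rosenbrock's function [13], $f(\xi,\zeta)=100(\zeta-\xi^2)^2+(1-\xi)^2$, and $x^*=(-1/2,\,3/10)^T$.*

(ii) *$f\in C^4(\mathbb R^2)$ has a saddle point $\hat x$ with nonsingular Hessian $A$, and some unit vector $w_0$ satisfies $w_0^TAw_0=0$ and $D^3f(\hat x)[w_0,w_0,w_0]\ne0$. In this case suitable nonstationary points $x^*$ exist arbitrarily close to $\hat x$.*

*Proof.* (i) At $x^*$,

$$\nabla f=\begin{pmatrix}7\\10\end{pmatrix},\qquad G=\begin{pmatrix}182&200\\200&200\end{pmatrix},\qquad \det G=-3600.$$

The tangent vector $w=(10,-7)^T$ satisfies $w^TGw=0$ and $D^3f[w,w,w]=-360000$.

(ii) At $\hat x+\rho w$ with $\|w\|=1$, we have

$$\|g\|^2\kappa=g^T\operatorname{adj}(G)\,g=\rho^2\det(A)\,w^TAw+O(\rho^3).$$

The form $w^TAw$ changes sign at $w_0$. So for small $\rho>0$ there are unit vectors $w_\rho\to w_0$ with $\kappa(\hat x+\rho w_\rho)=0$. At these points $g\neq0$ and $G$ is nonsingular. The direction of $g$ tends to that of $Aw_0$, which is orthogonal to $w_0$. Hence $p\to\pm w_0$, and $D^3f[p,p,p]\ne0$ for small $\rho$. ∎

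## 3 Discussion

Theorem 2.3 shows that the exact line search theorems of Powell [7, 8] and of Pu and Yu [12] do not extend to Wolfe searches, even for convex polynomials and even when $\sigma_k\to0$. It also shows the scope of Yuan's condition $\sum\|s_k\|<\infty$. By Theorem 2.1 this condition needs no convexity, but it cannot be weakened to convergence of the iterates, even for a strictly convex quartic.

Neither the dimension nor the degree of the convex example can be reduced. In one variable every descent direction is a steepest descent direction. A convex polynomial of degree less than four with bounded level sets is a strictly convex quadratic. After a linear change of variables it satisfies $\|g_k\|^2=2(f_k-\min f)$, so the gradient norms decrease, and Theorem 2.2 of [14] gives convergence.

The matrices $H_1$ in our construction are ill-conditioned. Since the algorithm and the Wolfe conditions are affine invariant, a linear change of variables gives a strictly convex quartic on which the failure occurs with $H_1=I$. Examples for $n>2$ are obtained by adding the squares of the new variables, starting these variables at zero, and taking $H_1$ block diagonal. We do not claim that the set of starting data is open in that case.

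Our step lengths are selected, among the acceptable ones, so as to cause the failure. The results therefore show that the Wolfe conditions, with or without a preference for the unit step, cannot guarantee convergence of DFP on smooth convex functions. They do not show that a particular line search code fails. The construction also needs steps that pass slightly beyond the minimizer on the line, which is why we assume $c_1<1/2$. We do not know whether DFP converges on every convex polynomial with bounded level sets when (1.4) holds and $0\le\sigma_k\le c_2$.
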